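\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Sq}{Sq}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\inte}{int}

\title{The topological limits of folding in deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the least width at which deep networks can classify all data of dimension $k$ in $\R^d$, for every $k\ge1$ and every $d\ge18$. Width $d$ suffices exactly when $k<\frac12(d-1)$ for monotonic activations such as ReLU and tanh; exactly when $k<\frac23(d-1)$ for GELU, SiLU, Mish, sine, and ResNets with one neuron per block; and exactly when $k<\frac34(d-1)$ for activations with a zigzag, such as $t^3-t$. The sequence stops there. No feedforward network does better, even if every neuron has its own continuous activation chosen to suit the data. The same widths are optimal for uniform approximation of real-valued functions. Below each threshold, a single nonmonotonic step undoes all linking. At each threshold, we use cup products and Steenrod squares to construct links that no depth can undo. In low dimensions, GELU networks of width $3$ separate every link of curves in $\R^3$, while those of width $4$ cannot separate two projective planes in $\R^4$.
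\end{abstract}

\section{Introduction}

A classifier has to pull its classes apart, and in a narrow network topology can prevent this. Ren and Lim \cite{RL} showed that a network of width $d$ with monotonic activations cannot separate two manifolds in $\R^d$ that have nonzero linking number. They also showed that the Hopf link can be undone by \emph{folding}, which nonmonotonic activations, skip connections, and attention all supply. Their guiding question was when topology is a barrier and which mechanisms remove it. Linking number settles this for the Hopf link, but it does not tell us how far folding goes in general, or whether all ways of folding are equally good.

Here is an example where they are not. The real symmetric $3\times3$ matrices of trace one and Frobenius norm one form a $4$-sphere. Those with a repeated eigenvalue form two disjoint projective planes, which stereographic projection places in $\R^4$. We will see that no GELU network of width $4$ separates these two surfaces, however deep it is. A network of width $4$ with activation $t^3-t$ does.

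The positive half comes from counting dimensions. If $(r+1)k<r(d-1)$, then a set of dimension $k$ in $\R^d$ can be slightly deformed so that each vertical line meets it at most $r$ times. A monic polynomial of degree $r$ in the vertical coordinate can give these $r$ points any values we like. One would therefore expect activations with more oscillations to handle larger $r$. One would expect the same of depth, since two folds compose to a polynomial of degree four. We prove that depth never raises $r$, and that oscillation stops raising it at $r=3$.

\medskip
\noindent\textbf{Our contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Exact minimum width.} We sort activations by an \emph{order} $r\in\{1,2,3\}$. For $d\ge18$ and $D=\min(d,2k+1)$, the least width that handles all $k$-dimensional data in $\R^d$ is
\begin{equation}\label{eq:main}
W_r(d,k)=\begin{cases}D&\text{if }(r+1)k<r(D-1),\\ D+1&\text{otherwise.}\end{cases}
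\end{equation}
For arbitrary continuous activations it is $W_3(d,k)$ (Theorem~\ref{thm:main}).

\item \textbf{An invariant that survives folding.} For a class of links that we call rigid, Steenrod squares tie several linking numbers together, and cup products prevent a fold from changing all of them at once (Section~\ref{sec:example}). We construct rigid links of the least possible dimension (Theorem~\ref{thm:rigid}).

\item \textbf{One fold is enough.} Below the threshold, every continuous function on the data can be approximated using only one nonmonotonic step (Theorem~\ref{thm:upper}). In particular, no invariant of classical links obstructs classification by GELU networks of width $3$.

\item \textbf{A finer comparison of architectures.} ResNets with one neuron per block have the same minimum width as GELU networks. ResNets with two neurons per block, and the attention unit of \cite{RL}, separate data that GELU networks of the same width cannot (Section~\ref{sec:skip}).
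\end{enumerate}

\begin{table}[h]
\centering\small
\caption{Classification of all $k$-dimensional data in $\R^d$. The column ``Width $d$ suffices iff'' assumes $d\ge18$. The last two columns refer to widths $3$ and $4$ respectively.}
\smallskip
\begin{tabular}{lcccc}
\toprule
Architecture & Width $d$ & Least width & All curves & All surfaces\\
 & suffices iff & if $d\ge 2k+1$ & in $\R^3$ & in $\R^4$\\
\midrule
ReLU, tanh, ELU & $k<\frac12(d-1)$ & $2k+2$ & no & no\\[2pt]
GELU, sine, one-neuron ResNet & $k<\frac23(d-1)$ & $2k+1$ & yes & no\\[2pt]
$t^3-t$; all activations together & $k<\frac34(d-1)$ & $2k+1$ & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

The closest work is \cite{RL}, whose strategy of following a linking invariant through the layers we adopt. Our case $r=1$ is their theorem reduced mod $2$. For real-valued functions on full-dimensional domains, the minimum ReLU width is $d+1$ \cite{HS}, and the lower bound holds for activations approximable by injections \cite{Joh}. Other activations, norms, and output dimensions are treated in \cite{KL,PYLS,Cai,KMP}. Hwang \cite{Hwa} reduced the leaky-ReLU problem to one about embeddings, and Chu and Weinkove \cite{CW} obtained lower bounds from immersions of projective spaces. These topological lower bounds rely on the hidden layers being limits of injective maps, which fails once a layer folds. For ResNets with one neuron per block \cite{LJ}, the bounds of \cite{ZZY} for uniform approximation of real-valued functions are $d$ and $d+1$. Yang, Zhou, and Zhou \cite{YZZ} separate at width $d$ classes that lie in disjoint balls. None of these works determines the width in terms of the dimension of the data.

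We borrow several ideas. The general position argument follows \cite{SYC}. Approximation of diffeomorphisms by narrow networks and flows is known in several settings \cite{Hwa,CLT,DC}; we prove the version we need using the shears of Anders\'en--Lempert theory \cite{AL}. Removing the smallest oscillation of a function, as in Lemma~\ref{lem:factor}, is familiar from topological persistence \cite{ELZ}. The linked projective planes are Cartan's focal manifolds \cite{Car}, and cup products and Steenrod squares in complements are classical tools of embedding theory; see \cite{Mas}.

\section{Two Projective Planes: A First Example}\label{sec:example}

A \emph{feedforward network of width $w$} is a map $A_L\circ\sigma\circ\cdots\circ\sigma\circ A_1:\R^d\to\R$, with affine $A_i$ and a continuous coordinatewise activation $\sigma$, whose hidden layers have dimension at most $w$. A \emph{ResNet of width $w$ with $m$ neurons per block} consists of an affine map $\R^d\to\R^w$, any number of blocks $z\mapsto z+B(\ReLU(A(z)))$ with affine $A:\R^w\to\R^m$ and $B:\R^m\to\R^w$, and an affine map $\R^w\to\R$.

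A \emph{link} is a pair $X,Y$ of disjoint nonempty compact sets in $\R^d$. A network \emph{separates} the link if it is positive on $X$ and negative on $Y$. Dimension means upper box dimension, which is the usual dimension for compact smooth manifolds, polyhedra, and semialgebraic sets. Throughout, $n=d-1$, all homology and cohomology has coefficients in $\F_2$, and $\Sq=\sum_i\Sq^i$ is the total Steenrod square. See \cite{Hat} for background.

\begin{example}[Linked projective planes]\label{ex:planes}
Let $\mathbb K$ be $\R$, $\mathbb C$, or $\mathbb H$, of real dimension $s=1,2,4$. The Hermitian $3\times3$ matrices over $\mathbb K$ with $\tr A=\tr A^2=1$ form a round sphere $\Sph^{3s+1}$. It contains the projective plane $P_s$ of rank-one projections, and the disjoint copy $P_s'=\{\frac23I-A:A\in P_s\}$. Stereographic projection from any other point makes $(P_s,P_s')$ a link in $\R^{3s+1}$.
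\end{example}

\subsection{Linking Classes}

A \emph{link map} is a continuous $F:X\sqcup Y\to\R^{n+1}$ with $F(X)\cap F(Y)=\varnothing$. Its \emph{linking class} $\lambda(F)\in H^n(X\times Y)$ is the pullback of the generator of $H^n(\R^{n+1}\setminus0)$ under $(x,y)\mapsto F(x)-F(y)$. This class records the mod $2$ linking numbers of all cycles in $X$ with all cycles in $Y$. It is unchanged by invertible affine maps of $\R^{n+1}$, and it lies in the subspace
\[
\cI=\{\mu\in H^n(X\times Y):\Sq\mu=\mu\}.
\]
We write $\lambda$ for the linking class of the inclusion.

The linking number of two curves is a sum over crossings, and there is a similar formula here. Write $F=(F',h)$ with height function $h$, and let
\[
Z=\{(x,y)\in X\times Y:F'(x)=F'(y)\}
\]
be the set of \emph{crossings}. It is the disjoint union of compact sets $Z_+$ and $Z_-$, according to the sign of $h(x)-h(y)$.

\begin{lemma}[Localization]\label{lem:local}
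Every open and closed subset $A\subseteq Z$ determines a class $[A]\in\cI$ that comes from $H^n(X\times Y,(X\times Y)\setminus A)$. These classes are additive over disjoint unions, and $[Z_+]=[Z_-]=\lambda(F)$.
\end{lemma}

\begin{proof}
Choose an open $O\subseteq X\times Y$ with $O\cap Z=A$. Pull back the generator of $H^n(\R^n,\R^n\setminus0)$ under $F'(x)-F'(y)$ to $H^n(O,O\setminus A)$. By excision this group is $H^n(X\times Y,(X\times Y)\setminus A)$, and we let $[A]$ be the image in $H^n(X\times Y)$. Naturality shows that $[A]$ is independent of $O$, additive, and fixed by $\Sq$. The generator of $H^n(\R^{n+1}\setminus0)$ is the image of the Thom class of either open vertical ray, and the preimages of these rays are $Z_\pm$.
\end{proof}

\subsection{Rigid Links and Their Preservation}

Let $U_0,\dots,U_r$ be alternately $X$ and $Y$, starting with either one. The \emph{chain product} of $\mu_1,\dots,\mu_r\in H^n(X\times Y)$ is the class in $H^{rn}(U_0\times\dots\times U_r)$ obtained by pulling back each $\mu_i$ from $U_{i-1}\times U_i$ and taking the cup product.

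\begin{definition}[Rigid link]
A link is \emph{$r$-rigid} if there is a linear map $\chi:\cI\to\F_2$ with $\chi(\lambda)=1$ such that both chain products of $\mu_1,\dots,\mu_r\in\cI$ are nonzero whenever $\chi(\mu_1)=\dots=\chi(\mu_r)=1$.
\end{definition}

Thus a link is $1$-rigid exactly when $\lambda\ne0$. We say that a continuous function on an interval has \emph{at most $r$ laps} if the interval splits into $r$ consecutive subintervals on each of which the function is monotonic, not necessarily strictly.

\begin{lemma}[Preservation]\label{lem:preserve}
Let $(X,Y)$ be $r$-rigid and let $\sigma$ have at most $r$ laps. If $F=(F',h)$ and $\tilde F=(F',\sigma\circ h)$ are link maps and $\chi(\lambda(F))=1$, then $\chi(\lambda(\tilde F))=1$.
\end{lemma}

\begin{proof}
The two maps have the same crossings. Split $Z$ into four open and closed sets $A_{\epsilon\delta}$, where $\epsilon$ is the sign of $h(x)-h(y)$ and $\delta$ is the sign of $\sigma(h(x))-\sigma(h(y))$. Suppose that $\chi(\lambda(\tilde F))=0$. Lemma~\ref{lem:local}, applied to $F$ and to $\tilde F$, gives
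\[
\chi[A_{++}]+\chi[A_{+-}]=1,\qquad \chi[A_{+\delta}]+\chi[A_{-\delta}]=0\quad(\delta=\pm).
\]
Hence there is a sign $\delta$ with $\chi[A_{+\delta}]=\chi[A_{-\delta}]=1$.

Take either alternating sequence $U_0,\dots,U_r$. Put $B_i=A_{-\delta}$ if $U_{i-1}=X$ and $B_i=A_{+\delta}$ if $U_{i-1}=Y$. The chain product of $[B_1],\dots,[B_r]$ is nonzero. So there are points $p_i\in U_i$ such that $p_{i-1}$ and $p_i$ form a crossing in $B_i$ for every $i$. Indeed, otherwise the open complements of these $r$ conditions would cover $U_0\times\dots\times U_r$, and the relative cup product would lie in the zero group.

By the choice of $B_i$, the heights $t_i=h(p_i)$ satisfy $t_0<\dots<t_r$, and the increments $\sigma(t_i)-\sigma(t_{i-1})$ are nonzero with alternating signs. The first increment has sign $-\delta$ if $U_0=X$ and sign $\delta$ if $U_0=Y$. For each $i$, choose a lap, say the $j_i$th, on whose intersection with $[t_{i-1},t_i]$ the change in $\sigma$ has the sign of the $i$th increment. Then $j_1<\dots<j_r\le r$, so $j_1=1$. Using both choices of $U_0$, we find that $\sigma$ both rises and falls on its first lap, a contradiction.
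\end{proof}

\begin{proposition}[Rigidity prevents separation]\label{prop:nosep}
Let $(X,Y)$ be an $r$-rigid link in $\R^d$. Consider a feedforward network of width $d$ in which the activation of each neuron is, on every compact interval, a uniform limit of compositions of functions with at most $r$ laps. This network does not separate the link. If $r\ge2$, neither does any ResNet of width $d$ with one neuron per block.
\end{proposition}

\begin{proof}
Separation of compact sets is stable under small perturbations. After padding the layers to dimension $d$, we may therefore assume that the hidden affine maps are invertible and that each activation is exactly a composition of functions with at most $r$ laps. Complete the readout to an invertible affine map having it as last coordinate, and apply activations one coordinate at a time. The network becomes a composition $F$ of invertible affine maps and maps $(z,t)\mapsto(z,\sigma(t))$ where $\sigma$ has at most $r$ laps.

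Since $F(X)$ and $F(Y)$ are disjoint, every initial part of this composition is a link map. Lemma~\ref{lem:preserve} and induction give $\chi(\lambda(F))=1$. But $F(X)$ lies above $F(Y)$, so $Z_-=\varnothing$ and $\lambda(F)=0$.

Up to a translation, a one-neuron block is $z\mapsto z+\ReLU(\ell(z)+b)\,e$ with $\ell$ linear. After a perturbation $\ell(e)\ne0$. In linear coordinates given by $t=\ell(z)$ and projection along $e$, the block changes only $t$, sending it to $t+\ell(e)\ReLU(t+b)$. This has at most two laps, so the same argument applies.
\end{proof}

\subsection{The Projective Planes Cannot Be Folded Apart}

\begin{theorem}[Projective planes are rigid]\label{thm:planes}
The link $(P_s,P_s')$ is $2$-rigid. In particular, no GELU, SiLU, or Mish network of width $4$ separates the two real projective planes in $\R^4$.
\end{theorem}

\begin{proof}
A matrix in $\Sph^{3s+1}$ lies outside $P_s$ exactly when its least eigenvalue is simple. Let $\Pi$ be the projection onto the corresponding eigenline. Moving the matrix linearly to $\frac23I-\Pi$, and projecting radially to the sphere, deformation retracts the complement of $P_s$ onto $P_s'$. So $\lambda\ne0$ by Alexander duality.

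We have $H^*(P_s\times P_s')=\F_2[\alpha,\beta]/(\alpha^3,\beta^3)$ with $\alpha,\beta$ of degree $s$. Degree $n=3s$ is spanned by $\alpha^2\beta$ and $\alpha\beta^2$, and $\Sq^s$ sends both to $\alpha^2\beta^2$. Hence $\lambda=\alpha^2\beta+\alpha\beta^2$ is the only nonzero element of $\cI$. On $P_s'\times P_s\times P_s'$ its chain product is
\[
(\alpha^2\beta_0+\alpha\beta_0^2)(\alpha^2\beta_2+\alpha\beta_2^2)=\beta_0^2\alpha^2\beta_2^2\ne0,
\]
and the other chain product is symmetric. GELU, SiLU, and Mish each have two laps.
\end{proof}

\section{Every Dimension, Every Activation}

\subsection{The Order of an Activation}

A function $\sigma$ has a \emph{fold} if it is strictly monotonic in opposite directions on two adjacent intervals. It has a \emph{pleat} if there are $t_1<t_2<t_3<t_4$ such that $\sigma$ is strictly monotonic on each $[t_i,t_{i+1}]$ and, possibly after replacing $\sigma$ by $-\sigma$,
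\[
\sigma(t_1)<\sigma(t_3)<\sigma(t_2)<\sigma(t_4).
\]

\begin{definition}[Order]
A continuous activation has \emph{order $1$} if it is monotonic. It has \emph{order $2$} if it has a fold and is, on every compact interval, a composition of functions with at most two laps. It has \emph{order $3$} if it has a pleat. It is \emph{regular} if it is twice differentiable at some $t_0$ with $\sigma'(t_0)\sigma''(t_0)\ne0$.
\end{definition}

Any activation that is $C^2$ and not affine on some interval is regular. GELU, SiLU, Mish, and the Gaussian have order $2$. So does sine, by repeated use of $\cos2t=2\cos^2t-1$. The functions $t^3-t$ and $t+2\sin t$ have order $3$. The next lemma explains why there is no order $4$.

\begin{lemma}[Three laps generate everything]\label{lem:factor}
Every continuous function on a compact interval is a uniform limit of compositions of functions with at most three laps.
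\end{lemma}

\begin{proof}
By approximation, assume that $\sigma$ is strictly monotonic, in alternating directions, between consecutive points $u_0<\dots<u_m$. We induct on $m$, the case $m=1$ being trivial. Call the length of the image of a lap its height.

Suppose that an end lap, say $[u_0,u_1]$, has least height. Let $\pi$ fix $[u_1,u_m]$ and send each point of $[u_0,u_1]$ to the point of $[u_1,u_2]$ with the same value of $\sigma$. Then $\pi$ has two laps and $\sigma=\sigma|_{[u_1,u_m]}\circ\pi$.

Otherwise an inner lap $[u_i,u_{i+1}]$ has least height. There are $p\in[u_{i-1},u_i]$ and $q\in[u_{i+1},u_{i+2}]$ with $\sigma(p)=\sigma(u_{i+1})$ and $\sigma(q)=\sigma(u_i)$. Deleting $(u_i,q]$ from the domain and closing the gap gives a function $\tilde\sigma$ with $m-2$ laps. Let $\pi$ be the identity to the left of $u_i$ and translation by $u_i-q$ to the right of $q$. On $[u_i,q]$, let it send each point to the point of $[p,u_i]$ with the same value of $\sigma$. Then $\pi$ has three laps and $\sigma=\tilde\sigma\circ\pi$.
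\end{proof}

If the local extrema of $\sigma$ have distinct values, the second case exhibits a pleat. Hence every activation that is strictly monotonic between a locally finite set of extrema with distinct values has order $1$, $2$, or $3$.

\subsection{Rigid Links of Least Dimension}

\begin{theorem}[Existence of rigid links]\label{thm:rigid}
Let $r\in\{2,3\}$ and $d\ge18$. There is an $r$-rigid link in $\R^d$ whose two sets are piecewise smooth of dimension at most $\lceil\frac r{r+1}(d-1)\rceil$.
\end{theorem}

The full proof is in Appendix~\ref{app:rigid}. Products of spheres readily give a link with nonzero chain products. But these products involve linking numbers of cycles of different dimensions, and a network could remove those one at a time. We prevent this by attaching a chain of suspended projective planes. Their Steenrod squares force every class in $\cI$ to assign the same value to all the pairs of cycles involved, and this common value is $\chi$.

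\subsection{The Minimum Width}

Fix an architecture. Let $w_{\rm sep}(d,k)$ be the least width at which it separates every link in $\R^d$ whose sets have dimension at most $k$. Let $w_{\rm app}(d,k)$ be the least width at which it is dense in $C(K)$ for every compact $K\subset\R^d$ of dimension at most $k$. Approximating a label function shows that $w_{\rm sep}\le w_{\rm app}$, and that width $w_{\rm app}$ handles any number of classes.

\begin{theorem}[Minimum width]\label{thm:main}
Let $1\le k\le d$ and $d\ge18$, and define $W_r$ by \eqref{eq:main}. Then
\[
w_{\rm sep}(d,k)=w_{\rm app}(d,k)=W_r(d,k)
\]
in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item feedforward networks with a regular activation of order $r$;
\item feedforward ReLU networks, with $r=1$;
\item ResNets with one neuron per block, with $r=2$;
\item feedforward networks in which every neuron may have any continuous activation, with $r=3$.
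\end{enumerate}
The upper bound $w_{\rm app}\le W_r$ holds for all $d$.
\end{theorem}

\begin{proof}[Proof of the lower bound]
Let $D=\min(d,2k+1)$. Choose $1\le p,q\le k$ with $p+q=D-1$, and take spheres $\Sph^p,\Sph^q$ with linking number one in $\R^D\subseteq\R^d$. Every direction in $\R^D$ is the direction of $x-y$ for some $x\in\Sph^p$ and $y\in\Sph^q$. As in \cite{RL}, a first layer of width less than $D$ therefore identifies a point of one sphere with a point of the other. So $w_{\rm sep}\ge D$.

Now suppose that $(r+1)k\ge r(D-1)$. If $r=1$, the same spheres form a $1$-rigid link in $\R^D$. If $r\ge2$, the inequality excludes $D=2k+1$, so $D=d$, and Theorem~\ref{thm:rigid} gives an $r$-rigid link of dimension at most $k$. Proposition~\ref{prop:nosep} then rules out width $D$. It applies to activations of order $1$ and $2$ by definition, and with $r=3$ to all continuous activations by Lemma~\ref{lem:factor}.
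\end{proof}

\section{Reaching the Thresholds: One Fold or One Pleat}\label{sec:upper}

\subsection{Deformations and General Position}

Fix a width $w\ge2$ and write points of $\R^w$ as $(z,t)\in\R^{w-1}\times\R$. For a feedforward architecture, consider all compositions of affine self-maps of $\R^w$ and the activation. For a ResNet, consider all compositions of blocks. Let $\cM$ be the closure of this family under uniform convergence on compact sets. It is closed under composition. The next two lemmas are proved in Appendix~\ref{app:upper}.

\begin{lemma}[Available maps]\label{lem:maps}
For a regular activation, and for ResNets, $\cM$ contains:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item every diffeomorphism of $\R^w$ that is smoothly isotopic to the identity;
\item every map $(z,t)\mapsto(z,\varphi(z,t))$ with $\varphi$ continuous and nondecreasing in $t$;
\item the map $(z,t)\mapsto(z,t^2)$, if the activation has a fold or the blocks have at least one neuron;
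\item the map $(z,t)\mapsto(z,t^3-t)$, if the activation has a pleat or the blocks have at least two neurons.
\end{enumerate}
\end{lemma}

\begin{lemma}[General position]\label{lem:generic}
Let $K\subset\R^d$ be compact of dimension at most $k$, and let $(r+1)k<rm$. Almost every polynomial map $\R^d\to\R^m$ of degree at most $r$ is at most $r$-to-one on $K$.
\end{lemma}

\subsection{A Single Nonmonotonic Step}

\begin{theorem}[Approximation below the threshold]\label{thm:upper}
Let $r\in\{2,3\}$, and let $K\subset\R^w$ be compact of dimension at most $k$, where $(r+1)k<r(w-1)$. Feedforward networks of width $w$ with a regular activation of order $r$ are dense in $C(K)$. So are ResNets of width $w$ with $r-1$ neurons per block.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:generic}, there are polynomial maps $Q:\R^w\to\R^{w-1}$ of degree at most $r$, arbitrarily close to $(z,t)\mapsto z$, that are at most $r$-to-one on $K$. On $K$, the map $(z,t)\mapsto(Q(z,t),t)$ agrees with a compactly supported $C^1$-small perturbation of the identity, which lies in $\cM$ by (i). So we may assume that every vertical line meets $K$ at most $r$ times.

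Let $f\in C(K)$ and $\varepsilon>0$. For each $z$, some monic polynomial in $t$ of degree $r$ agrees with $f$ on the part of $K$ over $z$. By compactness, the same polynomial is within $\varepsilon$ of $f$ over a neighborhood of $z$. A partition of unity in $z$ gives a monic polynomial $q(z,t)$ of degree $r$ in $t$, with continuous coefficients, such that $|q-f|<\varepsilon$ on $K$. It remains to show that $(z,t)\mapsto(z,q(z,t))$ lies in $\cM$.

If $r=2$, then $q=(t+b(z))^2+a(z)$, and we apply (ii), (iii), and (ii) in turn.

If $r=3$, write $q=\tau^3+u(z)\tau+a(z)$ with $\tau=t+b(z)$. Put $u_\pm=\max(\pm u,0)$, and for $\delta>0$ let
\[
v=(\tau^3+u_+\tau)^{1/3},\qquad \rho=(u_-+\delta)^{1/2}.
\]
The function $v/\rho$ is continuous and increasing in $t$, and $v=\tau$ wherever $u_->0$. Hence
\[
\rho^3\bigl((v/\rho)^3-v/\rho\bigr)+a=v^3-(u_-+\delta)v+a=q-\delta v .
\]
The left side is obtained by applying (ii), (iv), and (ii). Now let $\delta\to0$.
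\end{proof}

With $(r,k,w)=(2,1,3)$, the theorem covers every finite union of smooth curves in $\R^3$, whatever its knotting and linking. With $(r,k,w)=(3,2,4)$, it covers all compact smooth surfaces in $\R^4$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Some linear map $\R^d\to\R^D$ is injective on $K$. This is trivial if $D=d$, and follows from Lemma~\ref{lem:generic} with $r=1$ if $D=2k+1$. Linear maps do not raise dimension, so we may assume that $K\subset\R^D$.

Width $D+1$ always suffices. Extend $f$ continuously to $\R^D$, place $K$ in $\R^D\times\{0\}$, and apply (ii) with $\varphi=t+f(z)$. For ReLU we use instead the theorem of Hanin and Sellke \cite{HS} that ReLU networks of width $D+1$ are dense in $C(K)$ for compact $K\subset\R^D$.

If $(r+1)k<r(D-1)$, then $r\ge2$, and width $D$ suffices by Theorem~\ref{thm:upper}. In case (d), use the activation $t^3-t$.
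\end{proof}

\subsection{Skip Connections and Attention}\label{sec:skip}

Measured by linking numbers, nonmonotonic activations, ResNets, and attention fall into one class \cite{RL}. The projective planes split this class. At width $4$, Theorem~\ref{thm:planes} and Proposition~\ref{prop:nosep} show that GELU networks and one-neuron ResNets fail on them, while Theorem~\ref{thm:upper} shows that two-neuron ResNets succeed.

With the weights given in \cite{RL}, the two-token attention unit computes $t\mapsto t+1-\operatorname{sigmoid}(25t+3.5)$. It is used there as a fold, but it also has a pleat. Networks that apply this unit coordinatewise between affine layers therefore have minimum width $W_3(d,k)$ for $d\ge18$, the best possible for any coordinatewise nonlinearity.

\section{Conclusion}

How much linking a feedforward network can undo is decided by the shape of its activation, and depth cannot make up for a weaker shape. Monotonic activations work up to half the ambient dimension, folds up to two thirds, and pleats up to three quarters. Beyond that, only more width helps.

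Three questions remain. The lower bounds for $r=2,3$ are proved here only for $d\ge18$, apart from the projective planes in dimensions $4$, $7$, and $13$. The links of Theorem~\ref{thm:rigid} have singular points, and we do not know whether embedded closed manifolds attain the same thresholds in every dimension. Finally, for ResNets with two or more neurons per block we have the upper bound $W_3$, and we do not know whether it is sharp.

\appendix

\section{Proof of Theorem~\ref{thm:rigid}: Construction of Rigid Links}\label{app:rigid}

Let $n=d-1\ge17$ and put
\[
c=\lfloor n/(r+1)\rfloor,\qquad k=n-c=\lceil rn/(r+1)\rceil .
\]
Then $c\ge4$ and $k\ge rc$. If $r=2$ then $c\ge5$, and if $r=3$ then $k\ge c+9$. We work in $\Sph^d$, and pass to $\R^d$ by deleting a point away from the sets constructed. We write $\Sq_*=\sum_s\Sq^s_*$ for the operation on homology dual to $\Sq$. It is invertible and respects cross products. The \emph{coproduct} on homology is the map induced by the diagonal; it is dual to the cup product.

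\subsection{Building blocks}

Call a round sphere $S\subseteq A\subset\Sph^N$ \emph{exposed} in $A$ if there is a closed round ball $B$ with $A\cap B=S\subset\partial B$. Two sets can be glued along exposed spheres of equal dimension. Indeed, if $B'$ exposes $S'$ in $A'$, some M\"obius transformation carries the closure of $\Sph^N\setminus B'$ to $B$ and carries $S'$ to $S$. The image of $A'$ then lies in $B$ and meets $A$ exactly in $S$.

\medskip\noindent\textbf{Suspended projective planes.}
In Example~\ref{ex:planes}, the ball $\{A_{33}\le0\}$ exposes a projective line of $P_s$, which is a round $s$-sphere. Apply a M\"obius transformation to make this ball a hemisphere and this line a great sphere. For $u\ge s$, suspend $u-s$ times. We obtain
\[
M_u^s=\Sph^u\cup e^{u+s}\subset\Sph^{u+2s+1},\qquad s\in\{1,2,4\},
\]
in which $\Sph^u$ is exposed and $\Sq^s:H^u\to H^{u+s}$ is an isomorphism of one-dimensional spaces. If $c\le u$ and $u+s\le k$, then $M^s_u$ fits in $\Sph^d$, because $s\le c$.

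\medskip\noindent\textbf{Bridges.}
For $s\ne t$, the \emph{bridge} $L_u^{s,t}$ is the union of $M_u^s$ and $M_u^t$ glued along $\Sph^u$.

\medskip\noindent\textbf{A decorated torus.}
Let $N\ge\max(2c+1,c+9)$. Write points of $\Sph^N$ as $(y,y',y'')$ with $y,y'\in\R^{c+1}$, and let
\[
T=\{|y|=|y'|=1/\sqrt2\}\cong\Sph^c\times\Sph^c .
\]
The balls $\{y'_0\ge1/\sqrt2\}$ and $\{y_0\ge1/\sqrt2\}$ expose two factor spheres of $T$. These balls meet only at the common point $o$ of the two spheres. Gluing $M_c^2$ to the first sphere and $M_c^4$ to the second gives
\[
G=T\cup M_c^2\cup M_c^4\subset\Sph^N .
\]
Its reduced homology has a basis consisting of the factor spheres $a_1,a_2$ and the top classes $[T]$, $m_1=[M_c^2]$, $m_2=[M_c^4]$. Let $\alpha_1,\alpha_2,m_1^*,m_2^*$ be the members of the dual basis corresponding to $a_1,a_2,m_1,m_2$. Restricting to the three pieces shows that
\begin{equation}\label{eq:G}
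\Sq_*m_i=m_i+a_i,\qquad \Sq\alpha_i=\alpha_i+m_i^*\qquad(i=1,2).
\end{equation}
In particular, $\Sq^4_*m_2=a_2$ and $\Sq^4\alpha_1=0$.

\subsection{Tying linking numbers together}\label{app:tie}

Let $X_0\subset\Sph^d$ be compact and semialgebraic of dimension at most $k$. If $X_0$ is a smooth $v$-manifold near $p$, let $\xi_p\in H^v(X_0)$ be the class that gives the multiplicity of a cycle at $p$, that is, its image in $H_v(X_0,X_0\setminus p)=\F_2$.

We mark finitely many such points, with $v\ge c$, and call them \emph{ports}. Each port has a \emph{type} $s\in\{0,1,2,4\}$ and a class $x_p\in H_v(X_0)$ of multiplicity one at $p$ and zero at the other ports. For type $0$ we require $\Sq_*x_p=x_p$. For type $s>0$ we require $v-s\ge c$ and classes $a_p\in H_{v-s}(X_0)$ and $\alpha_p\in H^{v-s}(X_0)$ with
\[
\Sq_*x_p=x_p+a_p,\qquad \Sq^s\alpha_p=\xi_p .
\]
A bridge $L_u^{s,t}$ has one port in each top cell. These have types $s,t$ and dimensions $u+s,u+t$, and they share the same pair $(a_p,\alpha_p)$.

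Suppose that the ports are partitioned into \emph{groups} so that:
\begin{enumerate}[label=(G\arabic*),itemsep=0pt,leftmargin=*]
\item the ports in a group have the same dimension and distinct types;
\item the graph whose vertices are the groups, and whose edges are the bridges among the components of $X_0$, is connected.
\end{enumerate}
Let $\Gamma$ be a compact semialgebraic set of dimension at most $k$, disjoint from $X_0$, and let $\eta\in H_*(\Gamma)$. We build a link from these data.

\medskip\noindent\textbf{The set $X$.}
Order each group. Join consecutive ports $p,q$, of dimension $v$, by a thin smooth handle $D^v\times[0,1]$ whose end discs lie in $X_0$ near $p$ and $q$. Since $k\le d-5$, general position lets us choose the handles disjoint from each other, from $\Gamma$, and from the rest of $X_0$. Let $X_1$ be the union of $X_0$ and the handles. Let $X$ be obtained from $X_1$ by deleting $\inte D^v\times[0,1]$ from each handle. Then $X$ is compact, locally contractible, and piecewise smooth of dimension at most $k$.

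Up to homotopy, $X_1$ is $X_0$ with arcs attached, so they have the same homology and cohomology in degrees $j\ge2$. The group $H_j(X_1,X)$ has one generator for each handle with $v=j$. The map $H_j(X_1)\to H_j(X_1,X)$ has coordinates $\xi_p+\xi_q$. Evaluating on the classes $x_p$ shows that these functionals are linearly independent, so this map is onto. By the exact sequence of the pair, for $j\ge2$,
\begin{equation}\label{eq:HX}
H_j(X)=\{x\in H_j(X_0):\text{the multiplicity of $x$ is constant on each group}\}.
\end{equation}
This identification respects $\Sq_*$. It also respects linking numbers with cycles in $\Gamma$, since $\Gamma$ misses $X_1$.

Cohomology classes of $X_0$ of degree at least two extend to $X_1$ and restrict to $X$, and we keep their names. All $\xi_p$ in a group $g$ restrict to the same class $\xi_g$. The class $x_g=\sum_{p\in g}x_p$ lies in $H_*(X)$, and $\langle\xi_g,x_g\rangle=1$. By (G1), for $s>0$,
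\begin{equation}\label{eq:xg}
\Sq^s_*x_g=\begin{cases}a_p&\text{if $g$ contains a port $p$ of type $s$,}\\0&\text{otherwise.}\end{cases}
\end{equation}

\medskip\noindent\textbf{The set $Y$.}
Let $V=\R^d\setminus X$. By Alexander duality, the linking pairing $H_u(X)\times H_{n-u}(V)\to\F_2$ is perfect for $0<u<n$. For $\xi\in H^u(X)$ with $c\le u\le k$, let $\hat\xi\in H_{n-u}(V)$ be the class whose linking number with each $x$ is $\langle\xi,x\rangle$.

Write $\mu(x,y)=\langle\mu,x\times y\rangle$. On any product space, $\Sq\mu=\mu$ implies $\mu(\Sq_*x,\Sq_*y)=\mu(x,y)$. If $R^s$ denotes the part of $\Sq_*^{-1}$ that lowers degree by $s$, this says that
\begin{equation}\label{eq:adj0}
\mu(\Sq^s_*x,y)=\mu(x,R^sy).
\end{equation}
Applying this to the linking class on $X\times V$ and using perfectness, we get
\begin{equation}\label{eq:dual}
R^s\hat\xi=\widehat{\Sq^s\xi}\qquad(\xi\in H^u(X),\ c\le u<u+s\le k).
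\end{equation}

Triangulate the open set $V$ by straight simplices. The homology of its $k$-skeleton maps onto that of $V$ in degree $k$, and isomorphically in lower degrees. Lift $\eta$ and all the classes $\hat\xi$ to the skeleton; their degrees are at most $k$. The relations \eqref{eq:dual} have degree less than $k$, so they remain true. So does any formula for a component of the coproduct of $\eta$ whose two degrees are positive. We use only finitely many classes and relations, so they are all valid in some finite subcomplex of the skeleton. Let $Y$ be such a subcomplex.

\medskip\noindent\textbf{The functional $\chi$.}
For the link $(X,Y)$ and any $\mu\in\cI$, equations \eqref{eq:adj0} and \eqref{eq:dual} give
\begin{equation}\label{eq:adj}
\mu(\Sq^s_*x,\hat\xi)=\mu(x,\widehat{\Sq^s\xi}).
\end{equation}

\begin{lemma}[Common value]\label{lem:common}
There is a linear map $\chi:\cI\to\F_2$ with $\chi(\lambda)=1$ such that
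\[
\mu(x_g,\hat\xi_g)=\mu(a_p,\hat\alpha_p)=\chi(\mu)
\]
for all $\mu\in\cI$, all groups $g$, and all ports $p$ of positive type.
\end{lemma}

\begin{proof}
If $p\in g$ has type $s>0$, then \eqref{eq:xg} and \eqref{eq:adj} give $\mu(a_p,\hat\alpha_p)=\mu(\Sq_*^sx_g,\hat\alpha_p)=\mu(x_g,\hat\xi_g)$. The two ports of a bridge share $(a_p,\alpha_p)$, so by (G2) all these values agree. For $\mu=\lambda$ the value is $\langle\xi_g,x_g\rangle=1$.
\end{proof}

In both cases below, $X_0$ is a disjoint union of pieces, moved by M\"obius transformations into disjoint small balls. The set $\Gamma$ moves with the piece for which it is defined. The pieces always include the bridges $L_u^{1,2}$ for $c+1\le u\le k-2$. There are groups $g_{c+2},\dots,g_k$, and a port of dimension $v$ on one of these bridges is put in $g_v$. These groups form a connected graph. So far they contain no port of type $0$ or $4$, and $g_{c+2}$ contains none of type $2$.

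\subsection{The case $r=2$}

We add the following pieces.

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item The set $G\subset\Sph^d$. By \eqref{eq:G}, it has a port of type $2$ in $M^2_c$ with $(a_p,\alpha_p)=(a_1,\alpha_1)$, and a port of type $4$ in $M_c^4$ with $(a_p,\alpha_p)=(a_2,\alpha_2)$. Put them in $g_{c+2}$ and $g_{c+4}$.

\item The union of the great $k$-spheres $\{y=0\}$ and $\{y'=0\}$ in $\Sph^d$, where again $y,y'\in\R^{c+1}$. Let $\Gamma=\{|y|=|y'|=1/\sqrt2\}$, and let $\eta$ be its fundamental class, of degree $2c\le k$. For a unit vector $e$, the points $(0,e,0)$ and $(e,0,0)$ are ports of type $0$, with the two great spheres as their classes $x_p$. Put the first in $g=g_k$ and the second in a new group $g'$.

\item Three more bridges $L^{1,2}_{k-2}$, $L^{1,2}_{k-3}$, $L^{2,4}_{k-4}$. Their two ports of dimension $k-1$ form one new group, and their two ports of dimension $k-2$ form another. Of their ports of dimension $k$, the one of type $2$ goes in $g'$ and the one of type $4$ goes in $g$.
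\end{enumerate}
Since $k\ge2c>c+4$, condition (G1) holds. The last three bridges connect $g'$ to $g$, so (G2) holds too. Let $\mu_1,\mu_2\in\cI$ satisfy $\chi(\mu_1)=\chi(\mu_2)=1$.

The torus $T$ lies in $X$, and the $(c,c)$ component of the coproduct of $[T]$ is $a_1\otimes a_2+a_2\otimes a_1$. So the chain product on $Y\times X\times Y$, evaluated on $\hat\alpha_1\times[T]\times\hat\alpha_2$, is
\[
\mu_1(a_1,\hat\alpha_1)\,\mu_2(a_2,\hat\alpha_2)+\mu_1(a_2,\hat\alpha_1)\,\mu_2(a_1,\hat\alpha_2).
\]
The first term is $1$ by Lemma~\ref{lem:common}. The second is $0$ by \eqref{eq:adj}, because $a_2=\Sq^4_*x_{g_{c+4}}$ and $\Sq^4\alpha_1=0$.

The first factor sphere of $\Gamma$ bounds the disc $\{(y,\sqrt{1-|y|^2}\,e,0):|y|\le1/\sqrt2\}$. This disc meets the two great spheres only at the port $(0,e,0)$, transversally. Hence the first factor represents $\hat\xi_g$, and likewise the second represents $\hat\xi_{g'}$. The chain product on $X\times Y\times X$, evaluated on $x_g\times\eta\times x_{g'}$, is therefore
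\[
\mu_1(x_g,\hat\xi_g)\,\mu_2(x_{g'},\hat\xi_{g'})+\mu_1(x_g,\hat\xi_{g'})\,\mu_2(x_{g'},\hat\xi_g).
\]
Again the first term is $1$. The group $g$ has a port $p$ of type $4$ and $g'$ has none, so $\xi_g=\Sq^4\alpha_p$ and $\Sq^4_*x_{g'}=0$. By \eqref{eq:adj} the second term is $0$. Thus $(X,Y)$ is $2$-rigid.

\subsection{The case $r=3$}

\noindent\textbf{A spun piece.}
Let $B\subset\R^{k+1}$ be the closed unit ball. The map
\[
\Sph^c\times B\to\Sph^d,\qquad(\omega,z)\mapsto\omega\cdot z:=(\sqrt{1-|z|^2}\,\omega,\,z),
\]
is injective except that it collapses $\Sph^c\times z$ for each $z\in\partial B$. The image of $\Sph^c\times\partial B$ is a $k$-sphere, which we call the \emph{axis}.

Since $k\ge\max(2c+1,c+9)$, we can construct $G$ in $\Sph^k$ and move it into the open equatorial disc of $B$. Let $J$ be a segment perpendicular to this disc, from $o\in G$ to $\partial B$. Fix $\omega_0\in\Sph^c$ and define
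\[
C=\Sph^c\cdot(T\cup M_c^4\cup J\cup\partial B)\ \cup\ \omega_0\cdot M_c^2
\quad\subset\quad
\bar C=\Sph^c\cdot(G\cup J\cup\partial B).
\]
Then $\dim C\le k$, because $2c+4\le3c\le k$. The set $\Sph^c\cdot J$ is a disc with boundary $\Sph^c\cdot o$, so
\[
\bar C\simeq\Sph^k\vee\bigl((\Sph^c\times G)/(\Sph^c\times o)\bigr).
\]
The reduced homology of the second summand is $H_*(\Sph^c)\otimes\tilde H_*(G)$, and likewise for cohomology. Let $\iota\in H_c(\Sph^c)$ and $\theta\in H^c(\Sph^c)$ be the generators. We abbreviate $1\times a$ to $a$ and $1\times\alpha$ to $\alpha$, and restrict cohomology classes from $\bar C$ to $C$.

The only piece we add to the bridges is $C$. By \eqref{eq:G} it has the following three ports, the first chosen away from the end of $J$ and the last away from $\omega_0\cdot M_c^4$.
\[
\begin{array}{lccccc}
\text{location}&\text{type}&x_p&a_p&\alpha_p&\text{group}\\ \hline
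\text{axis}&0&[\text{axis}]&&&g=g_k\\
\omega_0\cdot M_c^2&2&m_1&a_1&\alpha_1&g_{c+2}\\
\Sph^c\cdot M_c^4&4&\iota\times m_2&\iota\times a_2&\theta\times\alpha_2&g_{2c+4}
\end{array}
\]
Conditions (G1) and (G2) hold.

\medskip\noindent\textbf{The class $\eta$.}
Let $\Omega=\inte B\setminus(G\cup J)$. This is the complement of $G\cup J\simeq G$ in the sphere $B/\partial B=\Sph^{k+1}$, so the inclusion $\Omega\to\Sph^{k+1}\setminus G$ is a homology isomorphism. As $G$ lies in an equator, $\Sph^{k+1}\setminus G$ is homotopy equivalent to a suspension. Hence $\Omega$ is connected, and each of its homology classes $b$ of positive degree has coproduct $b\otimes1+1\otimes b$.

Choose $b\in H_{k-c}(\Omega)$ with linking numbers $0$ and $1$ with $a_1$ and $a_2$ respectively. As in the choice of $Y$, there is a connected finite polyhedron $N\subset\Omega$ of dimension at most $k-c$ that carries $b$ and in which $b$ has the same coproduct. Put
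\[
\Gamma=\Sph^c\cdot N,\qquad\eta=\iota\times b\in H_k(\Gamma).
\]

We identify the two factors of $\eta$. The class $\iota\times1$ is homologous in the complement of $C$ to a small sphere around the axis, so it represents $\hat\xi_g$. For $1\times b$, note that $2c<k$, so $H_{2c}(\bar C)$ is spanned by $\iota\times a_1$, $\iota\times a_2$, and classes carried by $\omega_0\cdot G$. Represent $1\times b$ in $\omega_1\cdot\inte B$ with $\omega_1\ne\omega_0$. Classes carried by $\omega_0\cdot G$ bound in $\omega_0\cdot\inte B$, so they do not link it. If $a_i$ bounds a chain $E_i$ in $\inte B$, then $\iota\times a_i$ bounds $\Sph^c\cdot E_i$, whose intersection number with $1\times b$ equals that of $E_i$ with $b$. Thus $1\times b$ represents $\widehat{\theta\times\alpha_2}$.

Since $k-c>c$, the $(c,k-c)$ component of the coproduct of $\eta$ is
\begin{equation}\label{eq:coY}
\hat\xi_g\otimes\widehat{\theta\times\alpha_2}.
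\end{equation}

\medskip\noindent\textbf{The chain product.}
The sets $\Sph^c\cdot T$ and $\Sph^c\cdot J$ lie in $X$, and the second makes $\Sph^c\cdot o$ null-homologous. So in $X$ the $(2c,c)$ component of the coproduct of $\iota\times[T]$ is
\begin{equation}\label{eq:coX}
(\iota\times a_2)\otimes a_1+(\iota\times a_1)\otimes a_2 .
\end{equation}
Let $\mu_1,\mu_2,\mu_3\in\cI$ have $\chi(\mu_i)=1$. Evaluate their chain product on $X\times Y\times X\times Y$ against $x_g\times\eta\times(\iota\times[T])\times\hat\alpha_1$, which has degree $3k+3c=3n$. For degree reasons only the components \eqref{eq:coY} and \eqref{eq:coX} contribute, and the result is
\[
\mu_1(x_g,\hat\xi_g)\Bigl(\mu_2(\iota\times a_2,\widehat{\theta\times\alpha_2})\,\mu_3(a_1,\hat\alpha_1)+\mu_2(\iota\times a_1,\widehat{\theta\times\alpha_2})\,\mu_3(a_2,\hat\alpha_1)\Bigr).
\]
The class $m_2$ is carried by $\omega_0\cdot M_c^4$, which contains no port, so it lies in $H_*(X)$ by \eqref{eq:HX}. As $a_2=\Sq^4_*m_2$ and $\Sq^4\alpha_1=0$, equation \eqref{eq:adj} gives $\mu_3(a_2,\hat\alpha_1)=0$. The three factors of the remaining term equal $1$ by Lemma~\ref{lem:common}. So this chain product is nonzero.

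The chain product on $Y\times X\times Y\times X$ is of the same form after reversing the order of the factors. Thus $(X,Y)$ is $3$-rigid, which completes the proof of Theorem~\ref{thm:rigid}. \qed

\section{Proofs for Section~\ref{sec:upper}: Deformations and General Position}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:maps}]
Let $\cV$ be the set of continuous vector fields $v$ on $\R^w$ such that, on each compact set, the uniform distance from $\id+\delta v$ to $\cM$ is $o(\delta)$ as $\delta\to0$ from either side. Composing approximations shows that $\cV$ is a linear space, and it is closed under locally uniform limits. If $v\in\cV$ is smooth and complete, then its flow lies in $\cM$, by convergence of Euler's method. If $S$ is a diffeomorphism with $S,S^{-1}\in\cM$, conjugation shows that $S_*\cV\subseteq\cV$. We claim that $\cV$ contains every continuous field.

For ResNets, $\cV$ contains the fields $\ReLU(\ell+b)\,e$, where $\ell$ is a linear form, $b\in\R$, and $e\in\R^w$. These have dense span, because networks with one hidden layer and a continuous nonpolynomial activation are dense \cite{LLPS}.

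For a regular activation, locally uniformly in $t$,
\[
\frac{\sigma(t_0+\delta t)-\sigma(t_0)}{\delta\,\sigma'(t_0)}=t+\delta\,\frac{\sigma''(t_0)}{2\sigma'(t_0)}\,t^2+o(\delta).
\]
Letting $\delta\to0$ in all coordinates but the last shows that $(z,t)\mapsto(z,\sigma(t))$ lies in $\cM$. The same formula then gives $t^2\partial_t\in\cV$. Since $\cM$ contains all affine maps, $\cV$ contains all affine fields and is invariant under affine changes of coordinates. In particular, it contains the partial derivatives of its polynomial members.

Let $x$ be a coordinate other than $t$. Suppose that $x^m\partial_t\in\cV$, as is true for $m=1$. Then the shear $S:t\mapsto t+x^m$ and its inverse lie in $\cM$, so
\[
S_*(t^2\partial_t)=(t-x^m)^2\partial_t\in\cV .
\]
Rescaling $x$ separates the terms, giving $x^mt\,\partial_t\in\cV$ and $x^{2m}\partial_t\in\cV$. By induction and differentiation, $x^m\partial_t$ and $x^mt\,\partial_t$ lie in $\cV$ for all $m$. Next,
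\[
S_*(t\,\partial_x)=(t-x^m)(\partial_x+mx^{m-1}\partial_t)\in\cV,
\]
and hence $x^m\partial_x\in\cV$. Linear changes of coordinates now give $\ell^me\in\cV$ for all linear forms $\ell$ and vectors $e$. These span the polynomial fields, which proves the claim.

(i) On a compact set, such a diffeomorphism is the time-one map of a compactly supported time-dependent field. It is therefore a limit of compositions of flows of fields in $\cV$.

(ii) Mollify $\varphi$ and add $\varepsilon t$. The resulting map is joined to the identity by a straight line of diffeomorphisms, so (i) applies. Then pass to the limit.

(iii) and (iv) We know that $(z,t)\mapsto(z,\pm\sigma(t))$ lies in $\cM$ in the feedforward case. For ResNets, use in place of $\sigma$ the fold $t+2\ReLU(-t)$ of \cite{RL}, or the pleat $t-2\ReLU(t+1)+2\ReLU(t-1)$. Choose the sign so that the fold is a minimum, or so that the pleat starts by increasing. Let $I$ be the interval carrying the fold or pleat. For a fold, shrink $I$ until $\sigma$ has equal values at its ends.

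Let $p(t)$ be $t^2$ or $t^3-t$ accordingly, and let $R\ge2$. The values of $\sigma|_I$ at its endpoints and turning points are ordered in the same way as those of $p|_{[-R,R]}$. Choose an increasing homeomorphism $\psi$ of $\R$ carrying the former to the latter. Corresponding laps of $\psi\circ\sigma$ and $p$ then have the same image. Solving lap by lap gives an increasing homeomorphism $\varphi:[-R,R]\to I$ with $p=\psi\circ\sigma\circ\varphi$. Extend $\varphi$ monotonically to $\R$, apply (ii) to $\varphi$ and $\psi$, and let $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
For a tuple $\mathbf z=(z_0,\dots,z_r)$ of distinct points, the linear map
\[
L_{\mathbf z}:Q\mapsto\bigl(Q(z_i)-Q(z_0)\bigr)_{i=1}^r\in\R^{rm}
\]
on polynomial maps of degree at most $r$ is onto, by Lagrange interpolation. Fix $\rho,R>0$, and let $K_\rho\subseteq K^{r+1}$ be the compact set of tuples with mutual distances at least $\rho$. On $K_\rho$, the map $L_{\mathbf z}$ is Lipschitz in $\mathbf z$ and its $rm$ singular values are bounded away from zero.

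Choose $k'>k$ with $(r+1)k'<rm$. Then $K_\rho$ has an $\varepsilon$-net with $O(\varepsilon^{-(r+1)k'})$ points. If $|Q|\le R$ and $L_{\mathbf z}Q=0$ for some $\mathbf z\in K_\rho$, then $|L_{\mathbf z'}Q|=O(\varepsilon)$ at some net point $\mathbf z'$. For each $\mathbf z'$, the set of such $Q$ has measure $O(\varepsilon^{rm})$. The total measure is $O(\varepsilon^{rm-(r+1)k'})$, which tends to zero. A countable union over $\rho$ and $R$ finishes the proof.
\end{proof}

\end{document}
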